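# Auxiliary principle methods for regularized nonconvex set-valued mixed variational inequalities without continuity: rates and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study regularized nonconvex set-valued mixed variational inequalities on a uniformly $r$-prox-regular subset of a real Hilbert space. We assume that the operator is $\mu$-strongly monotone at a solution $(u,u^*)$ with $\|u^*\|\le s$, that the selected operator values have norm at most $S$, and that $s+S<2\mu r$. No continuity is required. With suitable decreasing steps, the auxiliary principle method converges strongly with squared error $O(1/n)$ whenever its subproblems are solvable. An explicit variant is always well defined if the mixed term is subdifferentiable and its subgradients are included in the bound $S$. When the mixed term vanishes, the space is infinite dimensional and $s\le S$, this variant attains the exact minimax error of deterministic methods that evaluate the operator only on the constraint set, for every $n$ and every initial radius below an explicit bound. In the same model, if $s+S\ge 2\mu r$, no method has worst-case error less than $r$. We also extend the constant step theorem of Ansari and Balooee to Hilbert spaces with a linear rate, apart from one boundary situation that their proof does not cover either.

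**Keywords** Regularized nonconvex set-valued mixed variational inequalities · Prox-regularity · Auxiliary principle technique · Predictor-corrector method · Minimax error

**Mathematics Subject Classification** 47J20 · 47J25 · 49J40 · 47H04 · 65K15

## 1 Introduction

The auxiliary principle technique of Glowinski et al. [8] solves a variational inequality through a sequence of simpler ones. The uniformly prox-regular sets of Clarke et al. [6] and Poliquin et al. [13] allow it to be used under nonconvex constraints; see [1–3].

Ansari and Balooee [2] applied the technique to regularized nonconvex set-valued mixed variational inequalities. Their main result [2, Theorem 3.1] asserts the convergence of a three-step predictor-corrector method, without a rate. It requires a finite dimensional space, a continuous mixed term $\varphi$, and an operator $T$ that is Lipschitz in the Hausdorff metric. It also requires a three-point monotonicity inequality with modulus $(\|u^*\|+S)/(2r)$, where $u^*$ is the operator value at a solution and $S$ bounds the values along the iterates. That inequality forces $T$ to be single-valued at interior points of the constraint set.

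Other results on prox-regular sets are of two kinds. Projection methods are known to converge under Lipschitz assumptions on the operator or gradient; see Bounkhel et al. [5] and Balashov [4]. For nonsmooth minimization, Davis et al. [7] give rates for a stationarity measure. On convex sets, the order $1/n$ for nonsmooth strongly convex problems is classical [11, 12]. We know of no earlier work that determines the optimal error, or the threshold for convergence, for discontinuous operators on prox-regular sets.

In this paper we assume that $T$ is $\mu$-strongly monotone at one solution, with $\|u^*\|\le s$, and that
$$\gamma:=\mu-\frac{s+S}{2r}>0 .$$
Section 3 proves strong convergence in any Hilbert space. Theorem 3.1 allows an arbitrary $\varphi$ and assumes, as [2] does, that the subproblems are solvable. Theorem 3.2 treats an explicit method for subdifferentiable $\varphi$, where $S$ bounds the selected elements of $T+\partial\varphi$. Its squared error after $n$ steps is at most
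$$\frac{C}{n},\qquad C:=\frac{S^2}{\gamma\,(\gamma+S/r)}. \tag{1.1}$$
Near the threshold this constant grows like $1/\gamma$, whereas the usual estimate, used in Theorem 3.1, gives $1/\gamma^2$.

Section 4 concerns $\varphi\equiv0$, $s\le S$, infinite dimension, and deterministic methods that evaluate $T$ only on the constraint set. There the explicit method is exactly minimax optimal for initial radii below an explicit bound, and $C$ is the optimal asymptotic constant. Assuming strong monotonicity on the whole set can lower $C$ by at most a factor $9/4$, and it does not remove the need for $\gamma>0$. The last section returns to the algorithm of [2] and compares the results.

## 2 Preliminaries and basic facts

Throughout, $\mathcal H$ is a real Hilbert space, $0<r<\infty$, and $d_K$ is the distance function of a nonempty closed set $K$. A vector $\xi$ is a *proximal normal* to $K$ at $x\in K$ if there is $c\ge0$ such that $\langle\xi,v-x\rangle\le c\|v-x\|^2$ for all $v\in K$.

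**Definition 2.1** [6, 13] The set $K$ is *uniformly $r$-prox-regular* if one may take $c=\|\xi\|/(2r)$ for every $x\in K$ and every proximal normal $\xi$ at $x$.

**Lemma 2.1** [6, 13] *Let $K$ be uniformly $r$-prox-regular and $d=d_K(y)<r$. Then $y$ has a unique nearest point $p=P_K(y)$ in $K$, and*
$$\langle y-p,v-p\rangle\le\frac d{2r}\|v-p\|^2,\qquad\forall v\in K. \tag{2.1}$$

**Lemma 2.2** *Let $\|e_0\|=1$ and $0<\kappa<1$. The cap $K=\{x:\|x\|=1,\ \langle x,e_0\rangle\ge\kappa\}$ is uniformly $1$-prox-regular, and every proximal normal $\xi$ at $x\in K$ satisfies*
$$\langle\xi,\,v-\langle v,x\rangle x\rangle\le0,\qquad\forall v\in K. \tag{2.2}$$

*Proof* The normalization of $x+\varepsilon(v-x)$, $0\le\varepsilon\le1$, is a curve in $K$ with initial velocity $v-\langle v,x\rangle x$. This gives (2.2). Hence
$$\langle\xi,v-x\rangle\le-\tfrac12\langle\xi,x\rangle\|v-x\|^2\le\tfrac12\|\xi\|\|v-x\|^2. \qquad\square$$

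For $t>0$ we write
$$q_t(D):=D-\frac{D^2}{4t^2}.$$
This concave function is symmetric about $2t^2$ and maps $[0,2t^2]$ increasingly onto $[0,t^2]$.

## 3 Main results

From now on $K$ is uniformly $r$-prox-regular, $T:K\to2^{\mathcal H}$ has nonempty values, and $\varphi:\mathcal H\to\mathbb R\cup\{+\infty\}$. The problem introduced in [2] is to find $u\in K\cap\operatorname{dom}\varphi$ and $u^*\in T(u)$ such that
$$\langle u^*,v-u\rangle+\frac{\|u^*\|}{2r}\|v-u\|^2+\varphi(v)-\varphi(u)\ge0,\qquad\forall v\in K. \tag{3.1}$$

We first allow variable steps and arbitrary selections in the scheme of [2].

**Algorithm 3.1** Let $x_0\in K$ and $\rho_n>0$. Given $x_n$, choose any $x_n^*\in T(x_n)$ and find $x_{n+1}\in K\cap\operatorname{dom}\varphi$ such that, for all $v\in K$,
$$\langle\rho_nx_n^*+x_{n+1}-x_n,v-x_{n+1}\rangle+\frac{\rho_n\|x_n^*\|}{2r}\|v-x_{n+1}\|^2+\rho_n\varphi(v)-\rho_n\varphi(x_{n+1})\ge0. \tag{3.2}$$

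With $\rho_n\equiv\rho$, the points $x_{3k},x_{3k+1},x_{3k+2}$ are the iterates $u_k,y_k,w_k$ of [2, Algorithm 3.1]. Linearizing $\varphi$ gives an explicit method, in which $\partial\varphi$ is the subdifferential of convex analysis.

**Algorithm 3.2** Let $x_0\in K$ and $\rho_n>0$. Given $x_n$, choose $g_n\in T(x_n)+\partial\varphi(x_n)$ and compute the predictor and corrector
$$y_n=x_n-\rho_ng_n,\qquad x_{n+1}=P_K(y_n).$$

If $\varphi\equiv0$ and $\rho_n\|g_n\|<r$, then (2.1) shows that this step solves (3.2).

**Definition 3.1** Let $\mu>0$ and $u^*\in T(u)$. The operator $T$ is *$\mu$-strongly monotone at $(u,u^*)$* if
$$\langle x^*-u^*,x-u\rangle\ge\mu\|x-u\|^2,\qquad\forall x\in K,\ x^*\in T(x).$$
It is *$\mu$-strongly monotone on $K$* if this holds at every point of its graph.

Our standing hypothesis is the following.

**(H)** Problem (3.1) has a solution $(u,u^*)$ with $\|u^*\|\le s$, and $T$ is $\mu$-strongly monotone at $(u,u^*)$.

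Suppose (H) holds, all values of $T$ have norm at most $S$, and $\gamma>0$. Then $u$ is the only solution point. Indeed, for another solution $(x,x^*)$, adding the two inequalities (3.1) gives $\gamma\|x-u\|^2\le0$.

**Definition 3.2** A triple $(a,b,\sigma)\in(K\cap\operatorname{dom}\varphi)\times\mathcal H\times[0,\infty)$ is *admissible* if
$$\langle b,v-a\rangle+\frac\sigma{2r}\|v-a\|^2+\varphi(v)-\varphi(a)\ge0,\qquad\forall v\in K. \tag{3.3}$$

Each algorithm rests on one estimate. The first is the computation of [2, Proposition 3.1], stopped before monotonicity is used. We write $d_n=x_{n+1}-x_n$.

**Proposition 3.1** *If $(a,b,\sigma)$ is admissible, the iterates of Algorithm 3.1 satisfy*
$$\Big(1-\rho_n\frac{\sigma+\|x_n^*\|}r\Big)\|x_{n+1}-a\|^2\le\|x_n-a\|^2-\|d_n\|^2-2\rho_n\langle x_n^*-b,x_{n+1}-a\rangle. \tag{3.4}$$

*Proof* Add (3.2) with $v=a$ to $\rho_n$ times (3.3) with $v=x_{n+1}$. The values of $\varphi$ cancel. Then use
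$$2\langle d_n,a-x_{n+1}\rangle=\|x_n-a\|^2-\|x_{n+1}-a\|^2-\|d_n\|^2. \qquad\square$$

The second estimate offsets the expansion caused by the projection against the distance $d_K(y)$.

**Proposition 3.2** *Let $u\in K$, $d_K(y)<r$ and $\|y-u\|^2\le q_r(D)$. Then $\|P_K(y)-u\|^2\le D$.*

*Proof* Put $d=d_K(y)$ and $p=P_K(y)$. By (2.1) and the inequality $(d-D/(2r))^2\ge0$,
$$d^2+\Big(1-\frac dr\Big)\|p-u\|^2\le\|y-u\|^2\le q_r(D)\le d^2+\Big(1-\frac dr\Big)D .$$
Since $d<r$, the claim follows. $\square$

We now prove the two convergence theorems. The weighted summation in the first is standard; compare [11].

**Theorem 3.1** *Assume* (H). *Let $\{x_n\}$ be generated by Algorithm 3.1 with $\|x_n^*\|\le S$ for all $n$, and let $\gamma=\mu-(s+S)/(2r)>0$.*

(a) *If $\rho_n\to0$ and $\sum\rho_n=\infty$, then $x_n\to u$ strongly.*

(b) *If $\rho_n=1/(2\mu+\gamma n)$, then*
$$\|x_n-u\|^2\le\frac{(s+S)^2}{\gamma^2(n+1)},\qquad\forall n\ge1 .$$

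*Proof* Put $\Delta_n=\|x_n-u\|^2$. The triple $(u,u^*,s)$ is admissible, and
$$\langle x_n^*-u^*,x_{n+1}-u\rangle\ge\mu\Delta_n-(s+S)\|d_n\|.$$
Insert this in (3.4) and maximize over $\|d_n\|$ to obtain
$$(1-2\mu\rho_n+2\gamma\rho_n)\Delta_{n+1}\le(1-2\mu\rho_n)\Delta_n+\rho_n^2(s+S)^2. \tag{3.5}$$

(a) For large $n$, the number $\varepsilon_n=2\gamma\rho_n/(1-2\mu\rho_n+2\gamma\rho_n)$ lies in $[2\gamma\rho_n,1)$, and (3.5) reads
$$\Delta_{n+1}\le(1-\varepsilon_n)\Delta_n+\varepsilon_n\frac{\rho_n(s+S)^2}{2\gamma}.$$
Since $\sum\varepsilon_n=\infty$ and $\rho_n\to0$, we get $\Delta_n\to0$.

(b) Multiply (3.5) by $(n+1)/\rho_n$ and use $(n+1)\rho_n\le1/\gamma$. This gives
$$\gamma(n+1)(n+2)\Delta_{n+1}\le\gamma n(n+1)\Delta_n+\frac{(s+S)^2}\gamma .$$
Summation completes the proof. $\square$

For $S>0$ and $\gamma>0$, put
$$\tau:=\frac{rS}{2\mu r-s}\in(0,r).$$
Given $D_0\in(0,2\tau^2]$, define $D_{n+1}\in(0,2r^2)$ by
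$$q_r(D_{n+1})=q_\tau(D_n). \tag{3.6}$$
This is possible because $0<q_\tau\le\tau^2<r^2$ on $(0,2\tau^2]$. Since $q_\tau<q_r$ there, the sequence $\{D_n\}$ is strictly decreasing.

**Theorem 3.2** *Assume* (H), *and let $\partial\varphi(x)\neq\emptyset$ for all $x\in K$. Suppose that the vectors selected in Algorithm 3.2 satisfy $\|g_n\|\le S$, where $S>0$ and $\gamma>0$. Either take $D_0=2\tau^2$ and an arbitrary $x_0\in K$, or take $D_0\in(0,2\tau^2]$ with $\|x_0-u\|^2\le D_0$. Then Algorithm 3.2 with*
$$\rho_n=\frac{D_n}{2\tau S}$$
*is well defined, and*
$$\|x_n-u\|^2\le D_n\le\Big(\frac1{D_0}+\frac nC\Big)^{-1},\qquad\forall n\ge1,$$
*where $C$ is given by* (1.1). *Moreover, $nD_n\to C$.*

*Proof* Put $m=\mu-s/(2r)=S/(2\tau)$. For $x\in K$, $x^*\in T(x)$ and $h\in\partial\varphi(x)$, hypothesis (H) gives
$$\langle x^*+h,x-u\rangle\ge\mu\|x-u\|^2+\langle u^*,x-u\rangle+\varphi(x)-\varphi(u)\ge m\|x-u\|^2 .$$
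Since $d_K(y_n)\le\rho_nS\le\tau<r$, the corrector exists. Furthermore,
$$\|y_n-u\|^2\le\Big(1-\frac{D_n}{2\tau^2}\Big)\|x_n-u\|^2+\frac{D_n^2}{4\tau^2}.$$
If $\|x_n-u\|^2\le D_n$, or if $D_n=2\tau^2$, the right side is at most $q_\tau(D_n)=q_r(D_{n+1})$. Proposition 3.2 then yields $\|x_{n+1}-u\|^2\le D_{n+1}$. The first estimate follows by induction.

Dividing (3.6) by $D_nD_{n+1}$, we find
$$\frac1{D_{n+1}}-\frac1{D_n}=\frac{D_n}{4\tau^2D_{n+1}}-\frac{D_{n+1}}{4r^2D_n}\ge\frac1{4\tau^2}-\frac1{4r^2}=\frac1C .$$
This proves the second estimate, and so $D_n\to0$. By (3.6), $D_{n+1}/D_n\to1$. Hence the differences above tend to $1/C$, and $nD_n\to C$. $\square$

Both theorems apply to discontinuous operators, such as subdifferentials of nonsmooth strongly convex functions. They make no assertion about convergence of the selected operator values.

## 4 Optimality of the method and of the threshold

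In this section $\mathcal H$ is infinite dimensional, $\varphi\equiv0$, $S>0$ and $0\le s\le S$. We consider three classes of problems.

- $\mathcal P$ consists of all $(K,T,x_0)$ such that $x_0\in K$, (H) holds, and all values of $T$ have norm at most $S$.
- $\mathcal P(D_0)$ is the subclass with $\|x_0-u\|^2\le D_0$.
- $\mathcal P_{\rm sm}$ is the subclass of $\mathcal P$ in which $T$ is $\mu$-strongly monotone on $K$.

A *method* is a deterministic procedure that knows $K$, $x_0$ and all the constants. It queries $n$ adaptively chosen points $z\in K$, receives an arbitrary element of $T(z)$ for each, and outputs a point of $K$. Its computations are otherwise unrestricted. For a class $\mathcal C$, let $E_n(\mathcal C)$ be the infimum over methods of the worst-case squared distance from the output to the set of solution points.

The operators constructed below are single-valued, so revealing all of $T(z)$ would not help. In the proofs we take $r=1$, replacing $K$, $T$, $\mu$ by $K/r$, $T(r\,\cdot)$, $\mu r$.

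We use the resisting oracle technique of Nemirovski and Yudin [12]. Guille-Escuret et al. [9] used the fact that one-point conditions constrain each answer separately to prove exact optimality of gradient descent on an unconstrained smooth class. The next proof uses the same observation.

**Theorem 4.1** *Let $\gamma>0$, and let $\bar D\in(0,2r^2)$ solve $q_r(\bar D)=\tau^2$. If $0<D_0\le\bar D$, then*
$$E_n(\mathcal P(D_0))=D_n,\qquad\forall n\ge1,$$
*and Algorithm 3.2 with the steps of Theorem 3.2 attains this value. Moreover, $nE_n(\mathcal P)\to C$.*

*Proof* The number $\bar D$ is the successor of $2\tau^2$ in (3.6), so $\bar D<2\tau^2$. The upper bounds follow from Theorem 3.2.

For the lower bound, put
$$a_k=\sqrt{q_1(D_k)},\qquad b_k=\sqrt{a_k^2-a_{k+1}^2}>0,\qquad\kappa=1-\frac{D_0}2 .$$
Then $a_0\le\tau$ and $\kappa^2+a_0^2=1$. Let $K$ be the cap of Lemma 2.2 and let $x_0=e_0$. Any $x,y\in K$ satisfy $\langle x,y\rangle\ge\kappa^2-a_0^2$, so $\operatorname{diam}K\le2a_0\le2\tau$.

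Fix a method, with queries $z_0,\dots,z_{n-1}$ and output $z_n$. Start from $c_0=\kappa e_0$. Once $z_k$ is known, choose a unit vector $e_{k+1}$ orthogonal to $e_0,\dots,e_k$ and to $z_0,\dots,z_k$. For $k<n$, set
$$c_{k+1}=c_k-b_ke_{k+1},\qquad g_k=S\,\frac{z_k-c_{k+1}}{\|z_k-c_{k+1}\|}.$$
Answer $g_k$, unless $z_k$ was queried before, in which case repeat the earlier answer. Finally, set $u=c_n-a_ne_{n+1}$.

We have $\|c_k\|^2=1-a_k^2=(1-D_k/2)^2$. Also $u\in K$ and $\|u-e_0\|^2=D_0$. The vector $u-c_k$ has norm $a_k$ and is orthogonal to $c_k,z_0,\dots,z_k$. In particular, $u$ is not a query point, and
$$Y_k:=\|z_k-u\|^2=2-2\langle z_k,c_k\rangle\ge2-2\|c_k\|=D_k,\qquad0\le k\le n. \tag{4.1}$$

Let $\ell=\|c_k-\kappa e_0\|$. Then $\langle z_k,c_k\rangle\ge\kappa^2-a_0\ell$. By the Cauchy–Schwarz inequality, $\|c_k\|=\sqrt{\kappa^2+\ell^2}\ge\kappa^2+a_0\ell$. Therefore
$$Y_k+D_k=4-2\big(\langle z_k,c_k\rangle+\|c_k\|\big)\le4a_0^2\le4\tau^2 .$$
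Thus $Y_k\in[D_k,4\tau^2-D_k]$, which implies $q_\tau(Y_k)\ge q_\tau(D_k)=a_{k+1}^2$. For $k<n$ it follows that
$$\|z_k-c_{k+1}\|^2=Y_k-a_{k+1}^2\ge\frac{Y_k^2}{4\tau^2}.$$
With $m=S/(2\tau)=\mu-s/2$, we obtain
$$\langle g_k,z_k-u\rangle=S\|z_k-c_{k+1}\|\ge m\|z_k-u\|^2 .$$

Define $T$ by the answers at the query points, by $T(u)=su$, and by $T(x)=m(x-u)$ elsewhere. All values have norm at most $S$, because $m\operatorname{diam}K\le S$. The identity
$$\langle su,x-u\rangle=-\frac s2\|x-u\|^2,\qquad x\in K,$$
shows that $(u,su)$ solves (3.1) and that $T$ is $\mu$-strongly monotone at this pair. The problem therefore belongs to $\mathcal P(D_0)$. Its only solution point is $u$, and (4.1) with $k=n$ is the required lower bound.

The last assertion follows from $\mathcal P(\bar D)\subset\mathcal P$ and $nD_n\to C$. $\square$

The operator just constructed need not be monotone on all of $K$. To treat $\mathcal P_{\rm sm}$, we transfer a Nemirovski–Yudin type example from a ball to a cap. The transfer of vector fields is the infinitesimal Pogorelov map of rigidity theory; see [10].

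**Lemma 4.1** *Let $r=1$, $0\le\sigma\le N$, $\theta:=\mu-(\sigma+N)/2>0$, $R>0$ and $G>\theta R$. Let $K$ be the cap with $\kappa=(1+R^2)^{-1/2}$, and let $x_0=e_0$. For every method with $n$ queries, there is a $\mu$-strongly monotone $T:K\to\mathcal H$ with the following properties:*

(a) $\|T(x)\|^2\le N^2+(G+2\theta R)^2$ *for all $x\in K$;*

(b) *problem* (3.1) *has a unique solution point $u$, and $\|T(u)\|=\sigma$;*

(c) *the output $\hat z$ satisfies*
$$\|\hat z-u\|^2\ge\frac1{1+R^2}\Big(\frac1{R^2}+\frac{n\theta^2}{G^2-\theta^2R^2}\Big)^{-1}.$$

*Proof* Put $R_1=R$. For $1\le i\le n$, let $b_i=\theta R_i^2/G$ and $R_{i+1}^2=R_i^2-b_i^2>0$. Let $b_{n+1}=R_{n+1}$. For orthonormal vectors $e_1,\dots,e_{n+1}\in e_0^\perp$, to be chosen later, define
$$\zeta=-\sum_{j=1}^{n+1}b_je_j,\qquad p_i=Ge_i+\theta\sum_{j<i}b_je_j\quad(i\le n),\qquad p_{n+1}=-\theta\zeta .$$
Then $\|\zeta\|=R$, and $\langle p_i,\zeta\rangle=-\theta R^2$ for every $i$.

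For $\xi\in e_0^\perp$ with $\|\xi\|\le R$, let $i(\xi)$ be the least index maximizing $\langle p_i,\xi\rangle$, except that $i(\zeta)=n+1$. The map $\xi\mapsto p_{i(\xi)}$ selects subgradients of the convex function $\max_i\langle p_i,\cdot\rangle$. Hence
$$A(\xi):=\theta\xi+p_{i(\xi)}$$
is $\theta$-strongly monotone, with $A(\zeta)=0$ and $\|A(\xi)\|\le G+2\theta R$.

Write points of $K$ as $x=x^0(e_0+\xi)$ and $y=y^0(e_0+\eta)$, where $\xi,\eta\in e_0^\perp$. Then $\|\xi\|,\|\eta\|\le R$. Set
$$t(x)=x^0\big(A(\xi)-\langle A(\xi),\xi\rangle e_0\big).$$
Then $\|t(x)\|\le\|A(\xi)\|$ and $\langle t(x),y\rangle=x^0y^0\langle A(\xi),\eta-\xi\rangle$. In particular, $t(x)\perp x$. Since
$$x^0y^0\|\xi-\eta\|^2=\frac{y^0}{x^0}+\frac{x^0}{y^0}-2\langle x,y\rangle\ge\|x-y\|^2,$$
we get
$$\langle t(x)-t(y),x-y\rangle=x^0y^0\langle A(\xi)-A(\eta),\xi-\eta\rangle\ge\theta\|x-y\|^2. \tag{4.2}$$

Let $u=\kappa(e_0+\zeta)$, so that $t(u)=0$. Define $T(x)=\nu(x)x+t(x)$, where $\nu(u)=\sigma$ and $\nu=N$ elsewhere. Property (a) is immediate. On the unit sphere,
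$$\langle\nu(x)x-\nu(y)y,x-y\rangle=\frac{\nu(x)+\nu(y)}2\|x-y\|^2 .$$
Together with (4.2), this shows that $T$ is $\mu$-strongly monotone on $K$.

The pair $(u,\sigma u)$ solves (3.1). If $x$ is any solution point, then $-T(x)$ is a proximal normal at $x$, and (2.2) gives $\langle t(x),u\rangle\ge0$. On the other hand, (4.2) gives $\langle t(x),u\rangle\le-\theta\|x-u\|^2$. Thus $x=u$, which proves (b).

For $k\le n$, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to the first $k$ queries. Choose $e_{n+1}$ orthogonal to all earlier $e_j$, all queries and the output. The coordinate $\xi$ of the $k$-th query is then orthogonal to $e_j$ for all $j\ge k$. Hence $\xi\ne\zeta$, and $\langle p_j,\xi\rangle=\langle p_k,\xi\rangle$ for $j\ge k$. So $i(\xi)\le k$ and the answer depends only on $e_0,\dots,e_k$, which makes the construction consistent.

Finally, $\|\hat z-u\|\ge|\langle u,e_{n+1}\rangle|=\kappa R_{n+1}$, and
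$$\frac1{R_{i+1}^2}-\frac1{R_i^2}=\frac{\theta^2}{G^2-\theta^2R_i^2}\le\frac{\theta^2}{G^2-\theta^2R^2}.$$
This proves (c). $\square$

**Theorem 4.2**

(a) *If $s+S<2\mu r$, then*
$$\tfrac49C\le\liminf_n nE_n(\mathcal P_{\rm sm})\le\limsup_n nE_n(\mathcal P_{\rm sm})\le C .$$
*If in addition $S^2\ge s(2\mu r-s)$, then $nE_n(\mathcal P_{\rm sm})\to C$.*

(b) *If $s+S\ge2\mu r$, then $E_n(\mathcal P_{\rm sm})\ge r^2$ for every $n$.*

*Proof* (a) The upper bound is Theorem 3.2. With $r=1$, put $W=2\mu-s>S$ and $N=S^2/W<S$. Then
$$C=\frac{4S^2}{W^2-S^2}=\frac{4(S^2-N^2)}{(W-N)^2}.$$
Apply Lemma 4.1 with $\sigma=\min\{s,N\}$, a small $R$, and $G=\sqrt{S^2-N^2}-2\theta R$. Letting $n\to\infty$ and then $R\to0$, we obtain
$$\liminf_n nE_n(\mathcal P_{\rm sm})\ge\frac{S^2-N^2}{\theta^2}.$$
If $S^2\ge sW$, then $N\ge s$ and $\theta=(W-N)/2$, so the right side equals $C$.

Otherwise $\theta=\mu-N$. Since $N\ge s^2/W$ and $s<\mu$,
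$$\theta\le(\mu-s)\frac{2\mu+s}{2\mu-s}\le3(\mu-s).$$
Hence $W-N=\theta+(\mu-s)\ge4\theta/3$, and the right side is at least $4C/9$.

(b) Put $s_0=\min\{s,\mu\}$ and $S_0=2\mu-s_0$, so that $\mu\le S_0\le S$. For $0\le N<S_0$ and $\sigma=\min\{s_0,N\}$, we have $0<\theta\le S_0-N$. Fix $n$ and $R$, and take $G=\sqrt{S_0^2-N^2}-2\theta R$. As $N\uparrow S_0$, the number $G$ is eventually positive and $\theta/G\to0$. Lemma 4.1 therefore gives $E_n(\mathcal P_{\rm sm})\ge R^2/(1+R^2)$. Now let $R\to\infty$. $\square$

## 5 Some comments on the constant step method

We return to an arbitrary Hilbert space and a general $\varphi$. As in [2], let $T$ have nonempty closed bounded values and be $\delta$-Lipschitz for the Hausdorff metric $M$. Assume also that, for some $\alpha,\beta>0$,
$$\langle x^*-y^*,z-y\rangle\ge-\alpha\|z-x\|^2+\beta\|z-y\|^2 \tag{5.1}$$
for all $x,y,z\in K$, $x^*\in T(x)$ and $y^*\in T(y)$. This is the partial mixed relaxed and strong monotonicity of type (I) used in [2].

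Taking $y=x$ shows that $T$ is single-valued at interior points of $K$. Taking $z=x$ gives $\beta$-strong monotonicity. The hypothesis in [2] is the equality $\|u^*\|+S=2\beta r$, which lies on the threshold of Theorem 4.2. The following lemma shows why convergence is still possible there.

**Lemma 5.1** *Put $\varepsilon=\beta^2/(8\alpha)$. There is $\eta>0$ such that*
$$\langle x^*-y^*,x-y\rangle\ge(\beta+\varepsilon)\|x-y\|^2$$
*whenever $x,y\in K$, $x^*\in T(x)$, $y^*\in T(y)$ and $\|x-y\|\le\eta$.*

*Proof* Let $w=x-y$ with $0<\|w\|<r$. Inequality (5.1) for the triple $(x,x,y)$ gives $\alpha\ge\beta$. Hence $\lambda:=\beta/(2\alpha)\le1/2$.

Put $c=(1-\lambda)x+\lambda y$ and $p=P_K(c)$. Since $\|c-p\|\le\lambda\|w\|$, both $\|x-p\|$ and $\|y-p\|$ are at most $\|w\|$. Averaging (2.1) at $v=x$ and $v=y$ with weights $1-\lambda$ and $\lambda$ gives $\|c-p\|\le\|w\|^2/(2r)$. Thus $x-p=\lambda w+O(\|w\|^2)$.

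Choose $p^*\in T(p)$ with $\|p^*-x^*\|\le2\delta\|w\|$. Applying (5.1) to $(p,y,x)$ and to $(x,p,x)$, we get
$$\langle p^*-y^*,w\rangle\ge(\beta-\alpha\lambda^2)\|w\|^2-O(\|w\|^3),$$
$$\langle x^*-p^*,w\rangle\ge\beta\lambda\|w\|^2-O(\|w\|^3).$$
The implied constants depend only on $\alpha,\beta,\delta,r$. Add these inequalities and note that $\beta\lambda-\alpha\lambda^2=2\varepsilon$. $\square$

The selection rule in [2, Algorithm 3.1] implies
$$\|x^*_{3k+3}-x^*_{3k}\|\le2M\big(T(x_{3k+3}),T(x_{3k})\big). \tag{5.2}$$

**Theorem 5.1** *Let $\mathcal H$ be any real Hilbert space, let $\varphi$ be lower semicontinuous, and let $T$ be as above. Let $\{x_n\}$ and $\{x_n^*\}$ be generated by Algorithm 3.1 with $\rho_n\equiv\rho\in(0,1/(2\alpha))$ and* (5.2). *Put $S=\sup_n\|x_n^*\|$, and suppose that* (3.1) *has a solution $(u,u^*)$ with $\|u^*\|+S\le2\beta r$. Exclude the situation in which all four of the following hold:*
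$$\|u^*\|+S=2\beta r,\qquad\|u^*\|<S,\qquad\|x_n^*\|\to S,\qquad\inf_n\|x_n-u\|>0. \tag{5.3}$$
*Then $x_n\to\hat u$ and $x_{3k}^*\to\hat u^*$ strongly and R-linearly, and $(\hat u,\hat u^*)$ solves* (3.1).

*Proof* Call $(a,a^*,e,\sigma)$ a *reference* if $a^*\in T(a)$, the triple $(a,a^*+e,\sigma)$ is admissible, and $\sigma+S\le2\beta r$. For any reference, (3.4) and (5.1) give
$$\begin{aligned}\Big(1+\rho\frac{2\beta r-\sigma-\|x_n^*\|}r\Big)\|x_{n+1}-a\|^2\le{}&\|x_n-a\|^2-(1-2\alpha\rho)\|d_n\|^2\\&+2\rho\|e\|\|x_{n+1}-a\|.\end{aligned} \tag{5.4}$$
The reference $(u,u^*,0,\|u^*\|)$ shows that $\|x_n-u\|$ is nonincreasing and that $d_n\to0$.

Choose $z_n^*\in T(x_{n+1})$ with $\|z_n^*-x_n^*\|\le2\delta\|d_n\|$. Put $e_n=x_n^*-z_n^*+d_n/\rho$ and $L=2\delta+1/\rho$. Then $\|e_n\|\le L\|d_n\|$, and $(x_{n+1},z_n^*+e_n,S)$ is admissible by (3.2). Add its inequality (3.3) at $v=a$ to that of a reference at $v=x_{n+1}$. Lemma 5.1 then yields
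$$\|x_{n+1}-a\|\le\eta\quad\Longrightarrow\quad\varepsilon\|x_{n+1}-a\|\le L\|d_n\|+\|e\|. \tag{5.5}$$

We claim that there is $\hat u\in K$ such that, for all large $n$,
$$\|x_{n+1}-\hat u\|^2\le\|x_n-\hat u\|^2-(1-2\alpha\rho)\|d_n\|^2,\qquad\varepsilon\|x_{n+1}-\hat u\|\le L\|d_n\|. \tag{5.6}$$
If $x_n\to u$, this follows from (5.4) and (5.5) with $\hat u=u$.

Otherwise $\inf_n\|x_n-u\|>0$, and (5.4) implies
$$\sum_n\big(2\beta r-\|u^*\|-\|x_n^*\|\big)<\infty .$$
Hence $\|u^*\|+S=2\beta r$ and $\|x_n^*\|\to S$. As (5.3) is excluded, $\|u^*\|\ge S$, and so $S\le\beta r$. Every $(x_{j+1},z_j^*,e_j,S)$ is therefore a reference.

Choose $n_0$ such that $\|d_n\|\le\min\{\eta/2,\varepsilon\eta/(4L)\}$ for $n\ge n_0$. For $n\ge j\ge n_0$, (5.5) shows that $\|x_{n+1}-x_{j+1}\|\le\eta$ implies $\|x_{n+1}-x_{j+1}\|\le\eta/2$, and hence $\|x_{n+2}-x_{j+1}\|\le\eta$. By induction and symmetry,
$$\varepsilon\|x_{n+1}-x_{j+1}\|\le L(\|d_n\|+\|d_j\|),\qquad\forall n,j\ge n_0 .$$
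Thus $\{x_n\}$ is Cauchy, with limit $\hat u\in K$. Letting $j\to\infty$ in this inequality and in (5.4) proves (5.6).

The two inequalities in (5.6) give
$$\Big(1+\frac{(1-2\alpha\rho)\varepsilon^2}{L^2}\Big)\|x_{n+1}-\hat u\|^2\le\|x_n-\hat u\|^2 .$$
So $x_n\to\hat u$ R-linearly. By (5.2), $x_{3k}^*$ converges R-linearly to some $\hat u^*$. Since $T$ is Lipschitz with closed values, $\hat u^*\in T(\hat u)$. Passing to the limit in (3.2) along $n=3k$, and using the lower semicontinuity of $\varphi$, we obtain (3.1) for $(\hat u,\hat u^*)$. $\square$

**Remark 5.1** We do not decide whether the sequence converges in situation (5.3). The proof in [2] does not decide it either. In finite dimension, every cluster point $(\hat u,\hat u^*)$ of $\{(x_n,x_n^*)\}$ is a solution, by the limit argument above. Under (5.3) it has $\|\hat u^*\|=S$, and hence $\|\hat u^*\|+S>2\beta r$. The last step of the proof of [2, Theorem 3.1] applies [2, Proposition 3.1] at such a point, where its hypothesis fails.

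If the condition on $\beta$ in [2] is required at every solution, which justifies that step, then (5.3) cannot occur in finite dimension. With this reading, [2, Theorem 3.1] is a special case of Theorem 5.1.
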